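# THE LIMIT OF THE MULTIPLIERS IN AN AFFINE-SCALING METHOD FOR KNAPSACK AND POLYHEDRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the affine-scaling algorithm ASL of Gonzalez-Lima, Hager, and Zhang computes an estimate $\mu_k$ of a Lagrange multiplier. We study $\mu_k$ when the multiplier is not unique, for box constraints and any number of independent linear equations. Suppose the iterates and the Hessian parameters are bounded, the search directions tend to zero, and the gradients converge. Then $\mu_k$ converges for arbitrary stepsizes in $(0,1]$. Under the usual hypotheses for the nonmonotone line search, this covers convex objectives and all quadratic objectives. If infinitely many unit steps are taken, the limit is one of finitely many layered least squares multipliers. For quadratic or strongly convex objectives, the error then decays geometrically in the number of unit steps. For one equation with nonzero coefficients, each two-index least squares multiplier interior to the multiplier interval is reached from an open set of starting points. If, in addition, the objective is $C^2$ and the Hessian parameter is a constant exceeding its curvature, limits that need more than two indices arise only from a null set.

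**Key words.** interior-point, affine-scaling, dual convergence, degeneracy, layered least squares, support vector machines

**AMS subject classifications.** 90C51, 90C26, 90C20, 65K05

## 1. Introduction.

This paper concerns the multipliers generated by an interior-point algorithm for the problem

$$\min\ f(x)\quad\text{subject to}\quad x\in\mathcal F=\{x\in\mathbb R^n: Ax=b,\ l\le x\le u\}. \tag{1.1}$$

The function $f:\mathbb R^n\to\mathbb R$ has a continuous gradient $g$, the $m$ by $n$ matrix $A$ has rank $m$, and $l<u$, with infinite bounds allowed. We assume that $\mathcal F^\circ=\{x\in\mathcal F:l<x<u\}$ is nonempty. The case $m=1$ is the continuous knapsack constraint. A vector $\mu$ is a *multiplier* at $x\in\mathcal F$ if $h=g(x)-A^{\mathsf T}\mu$ satisfies

$$h_i(x_i-w_i)\le0\quad\text{for all } i \text{ and all real } w_i\in[l_i,u_i]. \tag{1.2}$$

The algorithm ASL of Gonzalez-Lima, Hager, and Zhang [5] starts from $x_1\in\mathcal F^\circ$ and sets $x_{k+1}=x_k+s_kd_k$, where $s_k\in(0,1]$ and

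$$d_{ki}=-\frac{h_{ki}}{\lambda_k+|h_{ki}|/X_{ki}},\qquad h_k=g(x_k)-A^{\mathsf T}\mu_k,\qquad X_{ki}=\begin{cases}x_{ki}-l_i&\text{if }h_{ki}>0,\\ u_i-x_{ki}&\text{otherwise.}\end{cases} \tag{1.3}$$

Here $1/\infty=0$, the scalar $\lambda_k>0$ stands in for the Hessian, and $\mu_k$ is determined by $Ad_k=0$. The method grew out of an algorithm for box constraints [7]. It was formulated for $m=1$ in [5] and extended to polyhedra in [8] under the name ASP. We use the name ASL for every $m$.

In [5], convergence of $\mu_k$ is deduced from the assumption that the multiplier is unique. This assumption can fail in the main application of that paper. For a support vector machine (SVM), $\mu$ is the threshold of the classifier, and the optimal thresholds can fill an interval [3]. Nevertheless, (1.3) singles out exactly one $\mu_k$ at each iteration. *Does this sequence converge, and which multiplier does it select?*

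For Dikin's affine-scaling method in linear programming, the answer depends on the stepsize. Tsuchiya and Muramatsu [17] proved that the dual estimates converge to the analytic center of the dual optimal face when each step covers a fixed fraction, at most $2/3$, of the distance to the boundary. Hall and Vanderbei [9] showed that they can fail to converge for every larger fraction. For proximal methods with suitable Bregman distances, convergence is known for averaged multipliers [10] and, in linear programming, for the multipliers themselves [4]. The ASL step is closest in form to the logarithmic-quadratic proximal step of Auslender, Teboulle, and Ben-Tiba [1]. For ASL itself, the linear rates in [5, 8] assume nondegeneracy, and [8] obtains a sublinear result for degenerate quadratic programs. We know of no result on the limit of $\mu_k$ when the multiplier is not unique.

A unit ASL step can cover a fraction of the distance to the boundary that tends to one, so [9] might suggest that $\mu_k$ can oscillate. We prove the following instead.

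1. If $x_k$ and $\lambda_k$ are bounded, $d_k\to0$, and $g(x_k)$ converges, then $\mu_k$ converges. No convexity, nondegeneracy, or further stepsize restriction is needed (Theorem 4.1).
2. If, moreover, $s_k=1$ infinitely often, the limit belongs to an explicit finite set determined by $A$ and the limiting gradient. It can depend on $x_1$, and it need not be the analytic center.

The proof uses a self-similarity of ASL. We normalize the vector of distances to the active bounds so that it lies on a polytope. The normalized vector $p$ then follows a perturbed iteration of the same type as ASL, but for the *concave* objective $-\frac12\|p\|^2$. Convergence of this iteration determines some components of $\lim h_k$. The other variables live on smaller scales, and the argument is repeated for them. Normalizing near a degenerate face is a classical device for Dikin's method [16, 17], where it leads to Karmarkar's potential and to centering. For ASL it leads to the maximization of a norm.

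Section 2 collects properties of one step, and section 3 analyzes the normalized iteration. Convergence of the multipliers is proved in section 4, and a rate is given in section 5. Section 6 identifies the limits for a knapsack constraint, and section 7 gives an SVM example.

**Notation.** We write $g_k=g(x_k)$, and $x_{ki}$ is component $i$ of $x_k$. The subvector of $z$ indexed by $S$ is $z_S$, the componentwise product is $\circ$, and $z^+$ is the positive part of $z$. The norm is Euclidean, and $P_{\mathcal C}$ is the projection onto $\mathcal C$. The letter $C$ denotes positive constants independent of $k$. We assume that the algorithm generates an infinite sequence.

## 2. The ASL step and the line search.

We begin with an inequality that plays the role of the variational characterization of a projection. It is of the kind used in [1]. The subscript $k$ is omitted.

**Proposition 2.1.** *For $x\in\mathcal F^\circ$ and $\lambda>0$, exactly one $\mu$ gives $Ad=0$ in (1.3). For this $\mu$ we have $x+d\in\mathcal F^\circ$, $g^{\mathsf T}d\le-\lambda\|d\|^2$, and*

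$$h_i(x_i+d_i-w_i)\le\lambda d_i(w_i-x_i)\quad\text{for all real }w_i\in[l_i,u_i]. \tag{2.1}$$

*Consequently, for all $w\in\mathcal F$,*

$$g^{\mathsf T}(x+d-w)\le\lambda d^{\mathsf T}(w-x). \tag{2.2}$$

*Proof.* The quantity $-d_i$ is a continuous, strictly increasing function of $h_i$ that vanishes at $0$. Its primitive $\Psi_i$ is strictly convex and coercive. So is the function $\mu\mapsto\sum_i\Psi_i((g-A^{\mathsf T}\mu)_i)$, whose gradient is $Ad$. This gives existence and uniqueness.

By (1.3), $d_i$ and $h_i$ have opposite signs, $|d_i|<X_i$, and

$$|h_i|=\frac{\lambda|d_i|}{1-|d_i|/X_i}. \tag{2.3}$$

Hence $x+d\in\mathcal F^\circ$ and $g^{\mathsf T}d=h^{\mathsf T}d\le-\lambda\|d\|^2$. If $h_i>0$, the right side of (2.1) minus the left side equals $\lambda d_i^2(w_i-l_i)/(X_i+d_i)$ when $l_i$ is finite, and $\lambda d_i^2$ otherwise. The case $h_i<0$ is symmetric, and the case $h_i=0$ is trivial. Summing over $i$ gives (2.2), because $A(x+d-w)=0$. □

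**Lemma 2.2.** *Let $\mathcal C$ be a closed convex set containing $x$ and $x+d$. If a vector $g$ satisfies (2.2) for all $w\in\mathcal C$, then $\|P_{\mathcal C}(x-g)-x\|\le(1+\lambda)\|d\|$.*

*Proof.* Let $D=P_{\mathcal C}(x-g)-x$. The projection satisfies $(g+D)^{\mathsf T}(d-D)\ge0$, while (2.2) gives $g^{\mathsf T}(d-D)\le\lambda d^{\mathsf T}D$. Thus $\|D\|^2\le(1+\lambda)d^{\mathsf T}D$. □

The line search in [5] is that of Grippo, Lampariello, and Lucidi (GLL) [6]. Given $\delta,\eta\in(0,1)$ and an integer $M\ge0$, it takes the largest $s_k\in\{1,\eta,\eta^2,\dots\}$ for which

$$f(x_k+s_kd_k)\le f_k^R+\delta s_kg_k^{\mathsf T}d_k,\qquad f^R_k=\max_{0\le j\le\min(k-1,M)}f(x_{k-j}).$$

We refer to the following as the usual hypotheses.

**(H)** The GLL line search is used, $0<\lambda_0\le\lambda_k\le\lambda_{\max}<\infty$, $g$ is locally Lipschitz, and $\{x\in\mathcal F:f(x)\le f(x_1)\}$ is bounded.

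The safeguarded Barzilai–Borwein parameters of [5, section 6] satisfy these bounds. Under (H), the iterates are bounded and, for some $f_\infty$,

$$\inf_k s_k>0,\qquad d_k\to0,\qquad f_k^R\downarrow f_\infty,\qquad f(x_k)\to f_\infty. \tag{2.4}$$

This is established in [5, Proposition 3.4 and the proof of Theorem 4.1]. Those arguments need only feasibility and the descent inequality of Proposition 2.1, so they apply for every $m$; see also [8].

## 3. The normalized iteration.

This section isolates the recurrence obeyed by the variables that approach their bounds. Let $W\subset\mathbb R^n$ be a subspace, and let $Z$ be a translate of $W^\perp$. A *centering sequence* for $(W,Z)$ consists of positive vectors $y_k,\hat y_k\in W$ and $z_k\in\mathbb R^n$, bounded scalars $\lambda_k>0$, and stepsizes $s_k\in(0,1]$, such that $y_k\to0$ and

$$z_k\circ\hat y_k=\lambda_k\,y_k\circ y_k,\qquad y_{k+1}=(1-s_k)y_k+s_k\hat y_k,\qquad \epsilon_k:=\operatorname{dist}(z_k,Z)\to0. \tag{3.1}$$

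When $\epsilon_k=0$, the first equation says that $z_k$ maximizes $\sum_iy_{ki}^2\log z_i$ over the positive vectors in $Z$. The sequence $z_k$ is bounded, because $z_k>0$, $y_1>0$, and $y_1^{\mathsf T}z_k$ converges.

In the next three lemmas, we assume that $Z$ contains a vector $c>0$. Then

$$|z_k^{\mathsf T}w-c^{\mathsf T}w|\le\epsilon_k\|w\|\quad\text{for all }w\in W, \tag{3.2}$$

and $\Pi=\{p\in W:p\ge0,\ c^{\mathsf T}p=1\}$ is a polytope. Define

$$\rho_k=c^{\mathsf T}y_k,\qquad p_k=\frac{y_k}{\rho_k},\qquad q_k=\frac{\hat y_k}{c^{\mathsf T}\hat y_k},\qquad r_k=\|q_k-p_k\|,\qquad \Phi_k=\|p_k\|^2.$$

Both $p_k$ and $q_k$ lie in $\Pi$, and (3.1) becomes

$$p_{k+1}=p_k+\alpha_k(q_k-p_k),\qquad \alpha_k=s_k\,c^{\mathsf T}\hat y_k/\rho_{k+1}\in(0,1], \tag{3.3}$$

$$z_k\circ q_k=\beta_k\,p_k\circ p_k,\qquad \beta_k=\frac{\lambda_k\rho_k^2}{c^{\mathsf T}\hat y_k}=\frac{1+O(\epsilon_k)}{\|p_k\|^2}. \tag{3.4}$$

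The last equality follows by summing the components and using (3.2). In particular, $\beta_k$ is bounded away from $0$ and $\infty$. If $s_k=1$, then $\alpha_k=1$. Since $\rho_{k+1}\ge(1-s_k)\rho_k$, we also have

$$c^{\mathsf T}\hat y_k\le C\rho_k^2,\qquad\text{and}\qquad \alpha_k\le \frac{Cs_k\rho_k}{1-s_k}\ \text{ if }s_k<1. \tag{3.5}$$

The first lemma expresses the self-similarity. Inequality (3.6) is (2.2) with $\lambda=1$ for the objective $-\frac12\|p\|^2$ on $\Pi$, with an error $e_k$ in the gradient.

**Lemma 3.1.** *There are vectors $e_k=O(\epsilon_k)$ and a constant $\sigma>0$ such that*

$$(e_k-p_k)^{\mathsf T}(q_k-w)\le(q_k-p_k)^{\mathsf T}(w-p_k)\quad\text{for all }w\in\Pi, \tag{3.6}$$

$$\Phi_{k+1}-\Phi_k\ge2\alpha_kr_k(\sigma r_k-\|e_k\|). \tag{3.7}$$

*Proof.* Omit $k$ and set $e=P_W(z-c)/\beta$. For $w\in\Pi$, (3.4) gives

$$e^{\mathsf T}(q-w)=z^{\mathsf T}(q-w)/\beta=\sum_i\frac{p_i^2}{q_i}(q_i-w_i).$$

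It follows that

$$(q-p)^{\mathsf T}(w-p)-(e-p)^{\mathsf T}(q-w)=\sum_i\frac{w_i}{q_i}(q_i-p_i)^2\ge0,$$

which is (3.6). Taking $w=p$ in this identity yields

$$(p-e)^{\mathsf T}(q-p)=\sum_i\frac{p_i}{q_i}(q_i-p_i)^2\ge\|(p-q)^+\|^2 .$$

Since $c>0$ and $c^{\mathsf T}(p-q)^+=c^{\mathsf T}(q-p)^+$, the right side is at least $\sigma r^2$, where $\sigma>0$ depends only on $c$. Finally, $\Phi_{k+1}-\Phi_k\ge2\alpha\,p^{\mathsf T}(q-p)$ by (3.3). □

Let

$$\mathcal E=\{p\in\Pi:p^{\mathsf T}(w-p)\le0\text{ for all }w\in\Pi\}$$

be the set of stationary points of $-\frac12\|p\|^2$ on $\Pi$. A point of $\mathcal E$ in the relative interior of a face is the projection of the origin onto the affine hull of that face. Hence $\mathcal E$ is finite. Passing to the limit in (3.6), we see that

$$\operatorname{dist}(p_k,\mathcal E)\to0\ \text{ along every subsequence on which } r_k\to0. \tag{3.8}$$

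The errors $\epsilon_k$ need not be summable. As in the theory of perturbed gradient-like systems [2], the finiteness of $\mathcal E$ makes up for this.

**Lemma 3.2.** *The sequence $p_k$ converges. If $\sum_k\alpha_k=\infty$, its limit lies in $\mathcal E$.*

*Proof.* If $\sum_k\alpha_k<\infty$, convergence follows from (3.3). Assume that the sum is infinite. Call $k$ *short* if $\sigma r_k\le2\|e_k\|$, and *long* otherwise. For long $k$, (3.7) gives

$$\Phi_{k+1}-\Phi_k\ge\sigma\alpha_kr_k^2. \tag{3.9}$$

We first show that $\Phi_k$ converges. This is clear if only finitely many indices are short. Otherwise, let $k_1<k_2<\cdots$ be the short indices. Then $r_{k_j}\to0$, so $\Phi_{k_j+1}-\Phi_{k_j}\to0$. By (3.8), $\Phi_{k_j}$ approaches the finite set $V=\{\|p\|^2:p\in\mathcal E\}$. By (3.9),

$$\Phi_{k_j+1}\le\Phi_k\le\Phi_{k_{j+1}}\quad\text{for }k_j<k\le k_{j+1}.$$

The element of $V$ nearest to $\Phi_{k_j}$ is therefore eventually nondecreasing in $j$, and hence eventually constant. The same inequalities now show that $\Phi_k$ converges. Consequently $\|p_{k+1}-p_k\|=\alpha_kr_k$ tends to zero along both the long and the short indices.

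Suppose that $p_k$ has an accumulation point $p^*\notin\mathcal E$. Choose a closed ball $B$ with center $p^*$ and radius $2t$ that misses $\mathcal E$. By (3.8), there is $r>0$ such that $r_k\ge r$ for all large $k$ with $p_k\in B$. These indices are eventually long, so they satisfy

$$\Phi_{k+1}-\Phi_k\ge\sigma r\|p_{k+1}-p_k\|\ge\sigma r^2\alpha_k. \tag{3.10}$$

Take a large $K$ with $\|p_K-p^*\|<t$ and $\sup_{k\ge K}(\Phi_k-\Phi_K)<\sigma rt$. By induction, the first inequality in (3.10) keeps $p_k$ in $B$ for all $k\ge K$. The second then gives $\sum_k\alpha_k<\infty$, a contradiction.

Thus all accumulation points lie in the finite set $\mathcal E$. Since $p_{k+1}-p_k\to0$, there is only one. □

**Lemma 3.3.** *Let $\bar p=\lim p_k$, and let $S$ be the support of $\bar p$. Then $(z_k)_S$ converges to a positive vector $\bar z_S$, and*

$$\|(z_k)_S-\bar z_S\|^2=O(\|p_k-\bar p\|+\epsilon_k). \tag{3.11}$$

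*If $s_k=1$ infinitely often, then $\bar z_S=\bar p_S/\|\bar p\|^2$, and $\|\bar z_S\|$ is the minimum of $\|z_S\|$ over $Z$.*

*Proof.* Let $(\bar q,\bar z)\in\Pi\times Z$ be an accumulation point of $(q_k,z_k)$. By (3.4),

$$\omega:=\bar z\circ\bar q=\bar p\circ\bar p/\|\bar p\|^2 .$$

Thus $\bar z_S>0$ and $\sum_{i\in S}\omega_i=1$. For $i\in S$, put $t_{ki}=z_{ki}/\bar z_i$. Dropping the nonnegative terms outside $S$, we obtain

$$\sum_{i\in S}\omega_it_{ki}\le z_k^{\mathsf T}\bar q=1+O(\epsilon_k),\qquad \sum_{i\in S}\frac{z_{ki}q_{ki}}{t_{ki}}\le\bar z^{\mathsf T}q_k=1.$$

By (3.4), $z_{ki}q_{ki}=\omega_i\,(1+O(\|p_k-\bar p\|+\epsilon_k))$ for $i\in S$. Adding the two estimates gives

$$\sum_{i\in S}\omega_i\frac{(t_{ki}-1)^2}{t_{ki}}=\sum_{i\in S}\omega_i\Big(t_{ki}+\frac1{t_{ki}}-2\Big)=O(\|p_k-\bar p\|+\epsilon_k).$$

Since the $t_{ki}$ are bounded, (3.11) follows.

If $s_k=1$, then $q_k=p_{k+1}$. When this happens infinitely often, we can take $\bar q=\bar p$, which gives $\bar z_S=\bar p_S/\|\bar p\|^2$. For $v\in W^\perp$ we then have $\bar z_S^{\mathsf T}v_S=\bar p^{\mathsf T}v/\|\bar p\|^2=0$. These are the normal equations for minimizing $\|z_S\|$ over $Z$. □

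The next observation lets us discard components that are known to converge.

**Lemma 3.4.** *Let $\bar z\in Z$, let $S$ and $N$ be complementary index sets, and put*

$$W'=\{w_N:w\in W\},\qquad Z'=\{z_N:z\in Z,\ z_S=\bar z_S\}.$$

*Then $Z'=\bar z_N+(W')^\perp$, and $\operatorname{dist}(z_N,Z')\le C(\operatorname{dist}(z,Z)+\|z_S-\bar z_S\|)$ for all $z\in\mathbb R^n$.*

*Proof.* A vector is orthogonal to $W'$ exactly when its extension by zeros is orthogonal to $W$. This gives the formula for $Z'$. For the estimate, apply the identity

$$w_N^{\mathsf T}(z-\bar z)_N=w^{\mathsf T}(z-\bar z)-w_S^{\mathsf T}(z-\bar z)_S$$

to fixed vectors $w\in W$ whose restrictions form an orthonormal basis of $W'$. □

Given an ordered partition $(S_1,\dots,S_\ell)$ of the indices, exactly one point of $Z$ minimizes $(\|z_{S_1}\|,\dots,\|z_{S_\ell}\|)$ lexicographically. We call it a *layered least squares point* of $Z$. This is the notion of Vavasis and Ye [18] with unit weights. An affine space has only finitely many such points.

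**Theorem 3.5.** *For every centering sequence, $z_k$ converges to a point $z^*$ of $Z_+=\{z\in Z:z\ge0\}$. If $s_k=1$ infinitely often, then $z^*$ is a layered least squares point of $Z$. If $\limsup s_k<1$, then $z^*$ lies in the relative interior of $Z_+$.*

*Proof.* We use induction on $n$, the case $n=0$ being vacuous. First we find a nonempty set $S$ on which $z_k$ converges.

*Case 1: $Z$ contains no positive vector.* Separating $Z$ from the open positive orthant gives a nonzero $w\ge0$ with $w^{\mathsf T}z\le0$ on $Z$. Hence $0\le w^{\mathsf T}z_k\le\|w\|\epsilon_k$. If $S$ is the support of $w$, then

$$(z_k)_S=O(\epsilon_k), \tag{3.12}$$

and every point of $Z_+$ vanishes on $S$.

*Case 2: $Z$ contains a positive vector.* Take $S$ from Lemma 3.3.

In either case, let $\bar z\in Z$ be an accumulation point of $z_k$. By Lemma 3.4, the restriction of the sequence to the complement $N$ of $S$ is a centering sequence for $(W',Z')$ with the same stepsizes. By induction $(z_k)_N$ converges, and so does $z_k$.

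Suppose that $s_k=1$ infinitely often. In both cases $\bar z$ minimizes $\|z_S\|$ over $Z$, and $Z'$ consists of the restrictions of all the minimizers. By induction, $z_N^*$ is a layered least squares point of $Z'$. Placing $S$ in front of its partition proves the second assertion.

Suppose that $\limsup s_k<1$. In Case 1, $Z_+=\{0\}\times Z'_+$, and induction applies. In Case 2, (3.5) gives

$$\rho_k-\rho_{k+1}=s_k(\rho_k-c^{\mathsf T}\hat y_k)\ge s_k\rho_k/2$$

for large $k$. Thus $\sum_k s_k\rho_k<\infty$, and $\sum_k\alpha_k<\infty$ by (3.5). Since $p_{k+1}\ge(1-\alpha_k)p_k$, we have $\bar p>0$. Lemma 3.3 then gives $z^*>0$. □

## 4. Convergence of the multipliers.

We call $\mu$ a *layered least squares multiplier* for a vector $g^*$ if $g^*-A^{\mathsf T}\mu$ is a layered least squares point of $g^*+\operatorname{range}(A^{\mathsf T})$. The main theorem does not require a line search.

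**Theorem 4.1.** *Let ASL be run with arbitrary stepsizes $s_k\in(0,1]$. Suppose that $x_k$ and $\lambda_k$ are bounded, $d_k\to0$, and $g_k\to g^*$. Then all accumulation points of $x_k$ have the same multiplier set $\mathcal M$, and $\mu_k$ converges to some $\mu^*\in\mathcal M$. Moreover:*

(a) *if $s_k=1$ infinitely often, $\mu^*$ is a layered least squares multiplier for $g^*$;*

(b) *if $\limsup s_k<1$, $\mu^*$ lies in the relative interior of $\mathcal M$.*

*Proof.* Choose $t>0$ so that $x_{1i}\pm t\in[l_i,u_i]$ for all $i$. Summing (2.1) with $w_i=x_{1i}-t\operatorname{sign}(h_{ki})$ gives

$$t\|h_k\|_1\le\lambda_kd_k^{\mathsf T}(w-x_k)-g_k^{\mathsf T}(x_k+d_k-x_1).$$

Hence $h_k$ and $\mu_k$ are bounded. By (2.1), every accumulation point of $(x_k,\mu_k)$ satisfies (1.2). In particular, every accumulation point of $x_k$ minimizes $(g^*)^{\mathsf T}x$ over $\mathcal F$.

Let $\mathcal A$ be the set of indices $i$ for which $x_{ki}$ converges to $l_i$ or to $u_i$. Translating or reflecting a coordinate changes neither $\mu_k$ nor the layered least squares multipliers. We may therefore assume that $x_{ki}\to l_i=0$ for $i\in\mathcal A$.

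Let $\bar x$ and $x'$ be accumulation points, let $\mu$ be any multiplier at $\bar x$, and put $h=g^*-A^{\mathsf T}\mu$. The terms of

$$\sum_ih_i(\bar x_i-x_i')=(g^*)^{\mathsf T}(\bar x-x')=0$$

are nonpositive, so each is zero. Thus $h_i\ne0$ forces all accumulation points to lie on the same bound in coordinate $i$, which means that $i\in\mathcal A$. The multiplier set at $\bar x$ is therefore

$$\mathcal M=\{\mu:\ h_i\ge0\text{ for }i\in\mathcal A,\ \ h_i=0\text{ for }i\notin\mathcal A\},$$

which does not depend on $\bar x$. It also follows that $h_{ki}\to0$ for $i\notin\mathcal A$. If $\mathcal A$ is empty, the proof is complete.

Otherwise, put $y_k=(x_k)_{\mathcal A}$, $\hat y_k=(x_k+d_k)_{\mathcal A}$, and $z_{ki}=\lambda_ky_{ki}^2/\hat y_{ki}$ for $i\in\mathcal A$. If $h_{ki}\ge0$, then (1.3) gives $z_{ki}=h_{ki}+\lambda_ky_{ki}$. If $h_{ki}<0$, then $0<z_{ki}<\lambda_ky_{ki}$. In this case (2.3) gives $|h_{ki}|\le2\lambda_k|d_{ki}|$ for large $k$, because $u_i-x_{ki}$ stays away from zero. Hence

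$$\|z_k-(h_k)_{\mathcal A}\|=O(\|y_k\|+\|d_k\|). \tag{4.1}$$

Now apply Lemma 3.4 with $W=\ker A$, $Z=g^*+\operatorname{range}(A^{\mathsf T})$, $N=\mathcal A$, and $\bar z$ an accumulation point of $h_k$. The vectors $y_k$ and $\hat y_k$ lie in $W'$, since they are the restrictions of $x_k-\bar x$ and $x_k+d_k-\bar x$. Furthermore,

$$\operatorname{dist}(z_k,Z')=O\Big(\|g_k-g^*\|+\|y_k\|+\|d_k\|+\sum_{i\notin\mathcal A}|h_{ki}|\Big), \tag{4.2}$$

which tends to zero. We thus have a centering sequence for $(W',Z')$. By Theorem 3.5, $z_k$ converges. Hence so do $h_k$ and, as $A^{\mathsf T}$ is injective, $\mu_k$.

Part (a) follows by taking the complement of $\mathcal A$, if it is nonempty, as the first layer. Part (b) holds because $\mu\mapsto(g^*-A^{\mathsf T}\mu)_{\mathcal A}$ is an affine bijection from $\mathcal M$ onto $Z'_+$. □

For GLL stepsizes, exactly one of the hypotheses in (a) and (b) holds.

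**Corollary 4.2.** *Under* (H), *the conclusions of Theorem 4.1 hold if $x_k$ converges, if $f$ is convex, or if $f$ is quadratic.*

*Proof.* By (2.4), only the convergence of $g_k$ has to be checked. The first case is immediate. If $f$ is convex, all accumulation points are minimizers by Lemma 2.2, and the gradient of a differentiable convex function is constant on its set of minimizers over a convex set [14]. If $f$ is quadratic, $x_k$ converges by Proposition 5.1 below. □

## 5. Rate of convergence.

We use the following error bound of Luo and Tseng [12]. Let $\varphi$ be a quadratic function whose set $\mathcal S$ of stationary points on a polyhedron $\mathcal C$ is nonempty. Then

$$\operatorname{dist}(x,\mathcal S)\le C\,\|P_{\mathcal C}(x-\nabla\varphi(x))-x\| \tag{5.1}$$

for all $x\in\mathcal C$ at which the norm on the right is sufficiently small. The bound also holds on bounded subsets of $\mathcal C$ when $\varphi$ is strongly convex with a locally Lipschitz gradient [15].

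A quadratic takes only finitely many values on $\mathcal S$. Indeed, if $x,x'\in\mathcal S$ lie in the relative interior of the same face, then $\varphi(x')-\varphi(x)=\frac12(\nabla\varphi(x)+\nabla\varphi(x'))^{\mathsf T}(x'-x)=0$.

Given Lemma 2.2, the primal rate that we need follows from the error bound technique of [13], adapted to the nonmonotone line search.

**Proposition 5.1.** *Under* (H), *if $f$ is quadratic or strongly convex, then $x_k$ and $g_k$ converge R-linearly and $d_k\to0$ R-linearly.*

*Proof.* Let $\bar x_k$ be a stationary point nearest to $x_k$. By Lemma 2.2 and (5.1), $\|x_k-\bar x_k\|=O(\|d_k\|)$. Since there are finitely many stationary values, $f(\bar x_k)=f_\infty$ for large $k$.

Put $\Delta_k=-g_k^{\mathsf T}d_k\ge\lambda_0\|d_k\|^2$. Taking $w=\bar x_k$ in (2.2) gives $g_k^{\mathsf T}(x_k-\bar x_k)\le C\Delta_k$. First-order expansions at $x_k$ and at the stationary point $\bar x_k$ then give, respectively,

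$$f(x_{k+1})-f_\infty\le C\Delta_k,\qquad f(x_k)-f_\infty\ge-C\Delta_k. \tag{5.2}$$

Let $E_k=f_k^R-f_\infty\ge0$. By the line search and (2.4), there is $\gamma>0$ with

$$\gamma\Delta_k\le E_k-(f(x_{k+1})-f_\infty). \tag{5.3}$$

The first inequality in (5.2) now yields $f(x_{k+1})-f_\infty\le\psi E_k$, where $\psi=C/(C+\gamma)<1$. Hence $E_{k+M+1}\le\psi E_k$.

The second inequality in (5.2) yields $\gamma\Delta_k\le E_k+C\Delta_{k+1}$. By (5.3), the last term can be dropped when $f(x_{k+1})\ge f_\infty$. This occurs at least once in any $M+1$ consecutive iterations, because $f^R_k\ge f_\infty$. Therefore $\Delta_k=O(E_k)$, and the assertions follow. □

By (3.5), a step with $s_k\le\eta$ hardly moves $p_k$. The natural clock for the multipliers is thus the number of unit steps. If there are infinitely many unit steps, let $\nu(k)$ be the number of indices $j<k$ with $s_j=1$. Otherwise, let $\nu(k)=k$.

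**Theorem 5.2.** *Suppose that $\lambda_k$ is bounded, $s_k\in(0,\eta]\cup\{1\}$, $x_k$ and $g_k$ converge R-linearly, and $d_k\to0$ R-linearly. Then, for some $\theta\in(0,1)$,*

$$\|\mu_k-\mu^*\|=O(\theta^{\nu(k)}).$$

*In particular, this holds under* (H) *when $f$ is quadratic or strongly convex.*

*Proof.* We allow $\theta<1$ to increase finitely many times. For $i\notin\mathcal A$, the limit of $x_{ki}$ lies strictly between its bounds, so $h_{ki}=O(|d_{ki}|)$ by (2.3). Thus the right sides of (4.1) and (4.2) decay R-linearly.

We follow the induction in Theorem 3.5, using (3.11), (3.12), and Lemma 3.4. It suffices to prove the following in Case 2: if $y_k=O(\theta^k)$ and $\epsilon_k=O(\theta^{\nu(k)})$, then $p_k-\bar p$ decays geometrically in $\nu(k)$.

By (3.5), $\alpha_k=O(\theta^k)$ whenever $s_k\le\eta$. This settles the case of finitely many unit steps.

Otherwise $\bar p\in\mathcal E$. Let $k_j$ be the index of the $j$th unit step, and write $p_j',q_j',r_j'$ for $p_k,q_k,r_k$ at $k=k_j$. Then $q'_j=p_{k_j+1}$, so $r'_j\to0$. Since $k_j\ge j$,

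$$\|p_k-p'_{j+1}\|=O(\theta^j)\quad\text{for }k_j<k\le k_{j+1}. \tag{5.4}$$

Define $G_j=\|\bar p\|^2-\|p_j'\|^2+C_0\theta^j$. If $C_0$ is large enough, (3.7) and (5.4) give

$$G_j-G_{j+1}\ge2\sigma(r_j')^2+\theta^j. \tag{5.5}$$

As $G_j\to0$, we have $G_j\ge0$.

Apply Lemma 2.2 to (3.6), and then apply (5.1) to $-\frac12\|p\|^2$ on $\Pi$. Since the projection is nonexpansive and $\bar p$ is isolated in $\mathcal E$, this gives

$$\|p_j'-\bar p\|=O(r_j'+\theta^j). \tag{5.6}$$

Taking $w=\bar p$ in (3.6), we obtain

$$\|\bar p\|^2-\|q_j'\|^2=2(p_j')^{\mathsf T}(\bar p-q_j')+\|\bar p-p_j'\|^2-(r_j')^2\le C\big((r_j')^2+\theta^j\big).$$

With (5.4) and (5.5), this shows that $G_{j+1}\le C(G_j-G_{j+1})$. Hence $G_j$ decays geometrically, and by (5.5) and (5.6) so does $p_j'-\bar p$. Since $\nu(k)=j$ in (5.4), the proof is complete. □

## 6. The limit for a knapsack constraint.

We now return to the setting of [5]. Throughout this section we make the following assumptions.

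- $A=a^{\mathsf T}$, with every $a_i\ne0$.
- $g$ is locally Lipschitz, $\lambda_k\in[\lambda_0,\lambda_{\max}]$, and the GLL line search is used.
- $x^*$ is a stationary point whose multiplier interval $\mathcal M$ has more than one point.

With $g^*=g(x^*)$, the least squares multiplier of a nonempty index set $S$ is

$$\mu_S=\frac{\sum_{i\in S}a_ig_i^*}{\sum_{i\in S}a_i^2}.$$

Every component of $x^*$ lies on a bound, since a free component would determine $\mu$. After translations and reflections, which preserve $\mu_S$, we have $x^*=l=0$ and $b=0$. Then $\mathcal M=\{\mu:g^*-\mu a\ge0\}$. Its interior is given by strict inequality, and its endpoints have the form $\mu_{\{i\}}$. Open sets and null sets below are relative to the hyperplane $a^{\mathsf T}x=b$.

Near such a point ASL converges quadratically, as the methods of [1] do for linear programs.

**Lemma 6.1.** *If $x_k$ is sufficiently close to $x^*$, then $s_k=1$ and $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$.*

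*Proof.* Choose $\mu$ with $c=g^*-\mu a>0$. For $x$ near $0$, we have $g(x)-\mu a\ge c/2$. Taking $w=0$ in (2.2) gives

$$\tfrac12c^{\mathsf T}(x+d)\le g^{\mathsf T}(x+d)\le\lambda\|x\|^2-\lambda(x+d)^{\mathsf T}x\le\lambda\|x\|^2.$$

Thus $\|x+d\|=O(\|x\|^2)$ and $-g^{\mathsf T}d\ge\frac12c^{\mathsf T}x-\lambda\|x\|^2$. Since $f(x+d)-f(x)=g^{\mathsf T}d+O(\|x\|^2)$, the unit step is accepted when $x$ is small. □

**Theorem 6.2.** *Under the assumptions of this section, the following hold.*

(a) *If $x^*$ is an accumulation point of $x_k$, then $x_k\to x^*$, and $\mu_k$ converges R-linearly to $\mu_S\in\mathcal M$ for some $S$ with $|S|\ge2$.*

(b) *Let $|S|=2$, with $\mu_S$ in the interior of $\mathcal M$. There is a nonempty open set of starting points from which $x_k\to x^*$ and $\mu_k\to\mu_S$, for every choice of the $\lambda_k\in[\lambda_0,\lambda_{\max}]$.*

(c) *Suppose that $f$ is $C^2$, $\lambda_k=\lambda$ for all $k$, and $\lambda I-\nabla^2f$ is positive definite on $\mathcal F$. For all starting points outside a null set, $x_k\to x^*$ implies that $\mu_k\to\mu_S$ for some $S$ with $|S|\le2$.*

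*Proof.* (a) By Lemma 6.1, $x_k\to x^*$ quadratically and $s_k=1$ for large $k$. Theorems 4.1 and 5.2 show that $\mu_k\to\mu^*$ R-linearly. Here $\mathcal A$ contains all indices, and Case 2 of Theorem 3.5 applies. By Lemma 3.3,

$$(g^*-\mu^*a)_S=\bar p_S/\|\bar p\|^2, \tag{6.1}$$

where $S$ is the support of $\bar p$. The equation $a^{\mathsf T}\bar p=0$ now gives both $\mu^*=\mu_S$ and $|S|\ge2$.

For (b) and (c) we need a local form of the iteration. Fix any $S$ with $\mu_S$ interior to $\mathcal M$, and let $c=g^*-\mu_Sa>0$. Then $a_S^{\mathsf T}c_S=0$. Let $\bar p$ equal $c_S/\|c_S\|^2$ on $S$ and zero elsewhere. Write $x=\rho p$ with $a^{\mathsf T}p=0$ and $c^{\mathsf T}p=1$, and define

$$v_i=\frac{p_i^2}{\lambda\rho p_i+g_i(\rho p)-\mu a_i}.$$

If $g(x)-\mu a>0$, then (1.3) reads $x+d=\lambda\rho^2v$.

At $(\rho,p,\mu)=(0,\bar p,\mu_S)$, we have $v=\bar p/\|c_S\|^2$ and $a^{\mathsf T}v=0$, and the derivative of $a^{\mathsf T}v$ in $\mu$ is positive. Hence $a^{\mathsf T}v=0$ has a root $\mu$ that tends to $\mu_S$ as $(\rho,p)\to(0,\bar p)$, uniformly in $\lambda\le\lambda_{\max}$. When $\rho p\in\mathcal F^\circ$, this root is the ASL multiplier, by the uniqueness in Proposition 2.1. By Lemma 6.1, the iteration near $(0,\bar p)$ is the map

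$$\Gamma(\rho,p)=(\tilde\rho,\tilde p)=\big(\lambda\rho^2\,c^{\mathsf T}v,\ v/c^{\mathsf T}v\big).$$

It satisfies

$$0\le\tilde\rho\le C\rho^2,\qquad 0\le\tilde p_i\le Cp_i^2. \tag{6.2}$$

(b) When $|S|=2$, the equations $a^{\mathsf T}p=0$ and $c^{\mathsf T}p=1$ determine $p_S$ as an affine function of the other components. For small $\varepsilon$, the conditions $0<\rho<\varepsilon$ and $0<p_i<\varepsilon$ for $i\notin S$ therefore define a nonempty open subset of $\mathcal F^\circ$ on which $p$ is near $\bar p$. By (6.2), this set is invariant, and $(\rho_k,p_k)\to(0,\bar p)$ from each of its points. Hence $\mu_k\to\mu_S$.

(c) We follow the pattern of saddle avoidance proofs [11]. Suppose that $x_k\to x^*$ and that $\mu^*$ is not the least squares multiplier of one or two indices. Then $\mu^*$ is interior to $\mathcal M$, and we may use $c=g^*-\mu^*a$ in section 3. By (6.1), $(\rho_k,p_k)$ converges to one of the finitely many points $(0,\bar p)$ above, with $|S|\ge3$.

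We first show that the orbits that stay near such a point start in a null set. By the implicit function theorem, $\Gamma$ is $C^1$ on a neighborhood of $(0,\bar p)$ in $\mathbb R\times\{p:a^{\mathsf T}p=0,\ c^{\mathsf T}p=1\}$. Consider the space

$$\mathcal T=\{(0,w):\ w_i=0\text{ for }i\notin S,\ a^{\mathsf T}w=c^{\mathsf T}w=0\},$$

which has dimension $|S|-2\ge1$. By (6.2), the derivative $J$ of $\Gamma$ at $(0,\bar p)$ has its range in $\mathcal T$. For $(0,w)\in\mathcal T$, the values $\rho=0$, $p=\bar p+tw$, and $\mu=\mu_S$ give

$$v=(\bar p+2tw)/\|c_S\|^2+O(t^2).$$

The root of $a^{\mathsf T}v=0$ is therefore $\mu_S+O(t^2)$, and $J=2I$ on $\mathcal T$. Thus $J/2$ is a projection onto $\mathcal T$.

Use coordinates $(\xi,\zeta)\in\mathcal T\oplus\ker J$ centered at $(0,\bar p)$, with the norm $\max(\|\xi\|,\|\zeta\|)$. On a small closed ball $U$, the map $\Gamma-J$ has Lipschitz constant at most $1/2$. Suppose that two points of $U$ differ by $(\Delta\xi,\Delta\zeta)$ with $\|\Delta\zeta\|\le\|\Delta\xi\|$. Their images satisfy the same inequality, and $\|\Delta\xi\|$ grows by a factor of at least $3/2$. So for each $\zeta$, at most one $\xi$ gives an orbit that stays in $U$. The set of such $(\xi,\zeta)$ is closed, and it is null by Fubini's theorem. Its image under $(\rho,p)\mapsto\rho p$ is also null.

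The starting points in question reach this null set after finitely many applications of the countably many maps $x\mapsto x+sd(x)$, $s\in\{1,\eta,\eta^2,\dots\}$. It remains to show that these maps are local diffeomorphisms of $\mathcal F^\circ$, for then preimages of null sets are null.

Put $\tau_i=\lambda/(\lambda+|h_i|/X_i)\in(0,1]$. By (1.3), $d_i$ is a $C^1$ function of $(x_i,h_i)$, with partial derivatives $-(1-\tau_i)^2$ and $-\tau_i^2/\lambda$. Hence $\mu$ and $d$ are $C^1$ functions of $x$. Suppose that the derivative of $x+sd(x)$ vanishes in a direction $w$ with $a^{\mathsf T}w=0$. Let $\dot h=\nabla^2f(x)w-\dot\mu a$ be the corresponding derivative of $h$. Then

$$\dot h_iw_i=\lambda\,\frac{1-s(1-\tau_i)^2}{s\tau_i^2}\,w_i^2\ge\lambda w_i^2 .$$

Summing gives $w^{\mathsf T}\nabla^2f(x)w\ge\lambda\|w\|^2$, so $w=0$. □

## 7. The threshold of a support vector machine.

The dual SVM problem has a quadratic objective, a bounded box, and one equation with $a_i=\pm1$. By Corollary 4.2, the thresholds computed by ASL under (H) converge for every kernel, including indefinite ones. When the threshold at the limit point is not unique, Theorem 6.2 shows that the limit is the mean of some of the numbers $a_ig_i^*$. These statements concern the full-space iteration from an interior point in exact arithmetic, not the subspace code svmASL of [5].

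As an example, take the linear kernel, the scalar data points $1,2,-1,-2$, the labels $a=(1,1,-1,-1)$, and the upper bound $1/24$. The problem is

$$\min\ \tfrac12(x_1+2x_2+x_3+2x_4)^2-\sum_{i=1}^4x_i\quad\text{subject to}\quad a^{\mathsf T}x=0,\quad 0\le x_i\le\tfrac1{24}.$$

Its unique solution has every component at the upper bound, and

$$a\circ g^*=\big(-\tfrac34,-\tfrac12,\tfrac34,\tfrac12\big),\qquad \mathcal M=\big[-\tfrac12,\tfrac12\big].$$

The classifier is $t\mapsto\operatorname{sign}(t/4-\mu)$. The data are symmetric, and the analytic center of $\mathcal M$ is $0$.

By Theorem 6.2(a), from every interior starting point the limit of $\mu_k$ is one of

$$0,\quad\pm\tfrac18,\quad\pm\tfrac16,\quad\pm\tfrac14 .$$

By part (b), each of $0$, $\frac18$, and $-\frac18$ is reached from an open set, also with safeguarded Barzilai–Borwein parameters. By part (c), for a constant $\lambda>10$ these three are the only limits outside a null set of starting points. The decision boundary is then at $t=0$, $t=\frac12$, or $t=-\frac12$, depending on where the algorithm was started.

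## 8. Conclusions.

Convergence of the ASL multipliers does not require the multiplier to be unique. Under (H), it holds for convex objectives, for quadratic objectives, and whenever the iterates converge. If the line search accepts infinitely many unit steps, the limit is a layered least squares multiplier. Otherwise it lies in the relative interior of the multiplier set.

For a knapsack constraint under the hypotheses of Theorem 6.2(c), the interior multipliers at $x^*$ that are reached from a set of positive measure are exactly the interior two-index least squares multipliers. We have not proved the null set statement for Barzilai–Borwein parameters, and for $m>1$ we have not determined which layered least squares multipliers are attained.
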